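# A GLOBAL GRADIENT INEQUALITY FOR FILTERED LEAST-SQUARES TRAVEL TIME TOMOGRAPHY IN THE DISC, CAUSTICS INCLUDED

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a slowness in the unit disc from the first-arrival times between all pairs of boundary points. The trial media form the convex cone of all smooth positive slownesses for which the boundary is strictly convex. They may have arbitrary contrast, caustics and trapped rays. We prove that a Tikhonov least-squares functional, built from finitely many Fourier coefficients and a fixed linear filter of the data, satisfies on this whole cone an inequality of Polyak–Łojasiewicz type with an absolute constant. If the true medium is simple, its $L^2$ distance to any trial medium is at most the norm of the gradient there, plus $\sqrt2$ times the noise, plus a rapidly decreasing truncation error. We also prove that the filtered $L^2$ misfit has no parasitic stationary point, whatever the data. Both results follow from an inequality which bounds the signed number of crossings of a family of shortest paths by its backprojection. The unfiltered $L^2$ misfit and active bound constraints are not covered.

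**Keywords**

Non-linear least squares, inverse problems, travel time tomography, local minima, integral geometry.

**Summary**

1 - Introduction
2 - Equipping the data space with a signature
3 - Chords of the attainable set: the area defect
4 - The crossing inequality
5 - Obtaining lower bounds on the slope
6 - Application to regularized least squares
7 - Application to the filtered $L^2$ misfit

## 1 - INTRODUCTION

Let

$$\Omega=\text{the closed unit disc of the plane},\tag{1.1}$$

$$C=\{s\in C^\infty(\Omega)\ :\ s>0\text{ on }\Omega,\ \ s+\partial_rs>0\text{ on }\partial\Omega\},\tag{1.2}$$

$$\tau_s(x,y)=\min\Big\{\int_\gamma s\,dl\ :\ \gamma\text{ joins }e^{ix}\text{ to }e^{iy}\text{ in }\Omega\Big\}.\tag{1.3}$$

The second inequality in (1.2) says that $\partial\Omega$ is strictly convex for the metric $s^2dl^2$. It holds for every medium which is constant near the boundary, whatever happens inside. A medium $s\in C$ is *simple* if any two points of $\Omega$ are joined by a unique geodesic, which depends smoothly on them.

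Travel time tomography seeks a medium $s^*$ from measured times $z\approx\tau_{s^*}$, usually by applying a descent method to a least-squares misfit. Chavent [1, 2] singled out what such a method needs: the solution should be unique and stable, and there should be no parasitic local minimum. He obtained both properties from size × curvature conditions on the attainable set. For least squares, these require a $C^2$ forward map and a parameter set of limited diameter [1, Theorem 7.1]. Here $C$ is unbounded, and $s\mapsto\tau_s(x,y)$ fails to be differentiable when two shortest paths have the same ends.

One result of [1] involves no restriction on size. When the tangents to a path make angles of at most $\pi/2$ with each other, its length plays no role [1, Theorem 6.6 i)]. We shall see that, in a suitable Hilbert norm, the travel times of simple media obey this angle bound (Remark 3.4). This suggests a theorem without any size condition. However, a descent method has no reason to stay among simple media. Our purpose is to prove such a theorem on the whole of $C$.

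We first expand the data in Fourier series with half-integer frequencies $(j,k)$. The filter $P_+$ keeps the modes with $jk<0$, the truncation $\Pi$ keeps the finitely many modes with $|jk|\le\Lambda$, and the norm $\|\cdot\|_H$ has weight $|jk|$. Media are measured by $\|h\|_E^2=2\pi\int_\Omega h^2$.

We then prove the *crossing inequality* (Theorem 4.2). Give weights of arbitrary sign to the shortest paths of any medium of $C$. The weighted number of crossings, which can be read on the boundary, is bounded by the squared $L^2$ norm of the backprojection of the weights. Since gradients of misfits are backprojections, this yields lower bounds on gradients with constants independent of the medium.

Our main result (Theorem 6.1) concerns the Tikhonov functional

$$J(s)=\tfrac12\|\Pi(\tau_s-2P_+z)\|_H^2+\tfrac12\|s\|_E^2.\tag{1.4}$$

If $s^*$ is simple, then

$$\|s-s^*\|_E\ \le\ \sigma_J(s)+\sqrt2\,\|\Pi P_+(z-\tau_{s^*})\|_H+\varepsilon_\Lambda\qquad\text{for every }s\in C.\tag{1.5}$$

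Here $\sigma_J(s)$ is the slope of $J$, which is the norm of its gradient when the gradient exists. The error $\varepsilon_\Lambda$ depends only on $s^*$ and $\Lambda$, and decreases faster than any power of $\Lambda$. Thus a small gradient certifies a small error, with no a priori bound on $s$.

Finally we show that the filtered misfit $\|P_+(\tau_s-z)\|_{L^2}^2$ has no parasitic stationary point in $C$, for any data. After an explicit penalty is added, it has at most one stationary point. This point is $s^*$ when $z=\tau_{s^*}$ and $s^*$ is simple (Theorem 7.1).

Uniqueness and stability among simple media are due to Mukhometov [3]; see [4] for statistical consequences. The proof of uniqueness by Santaló's formula (see [5]) implicitly contains a convex variational principle, and Berryman [6] used the concavity of $s\mapsto\tau_s$ to define convex constraints. Klibanov and his coauthors [7] construct convex Carleman-weighted functionals for an approximate model, assuming unique geodesics. These constructions replace the least-squares criterion and do not describe its stationary points. For the radial Calderón problem, that question is answered in [8] for two scalar unknowns. We know of no published counterpart of (1.5) for trial media with caustics.

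Several ingredients are borrowed. The crossing form is Bonahon's intersection number [9], which Otal used in the disc [10]. The proof of Proposition 3.1 adapts Ivanov's cyclic order argument [11]. The use of a Fourier series with a single positive coefficient is in the spirit of Hurwitz's proof of the isoperimetric inequality [12]. Gradient inequalities such as (6.2) go back to Polyak [13].

Our results are two-dimensional and use the filter $P_+$. They concern stationarity with respect to all smooth perturbations, so they do not apply at an active constraint. We do not prove that a minimizer exists for noisy data, or that the iterates of a given algorithm remain in $C$.

## 2 - EQUIPPING THE DATA SPACE WITH A SIGNATURE

Let $T=(\mathbb R/2\pi\mathbb Z)^2$. Let $F$ be the space of real $w\in L^2(T)$ such that $w(x,y)=w(y,x)$, with the $L^2$ norm $\|\cdot\|$. For functions on $\Omega$ we write $(g,h)_E=2\pi\int_\Omega gh$.

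The *odd extension* of $w\in F$ is the function on $\mathbb R^2$ which equals $w$ for $x<y<x+2\pi$ and changes sign when $y$ increases by $2\pi$. It also changes sign when $x$ increases by $2\pi$, and when $x$ and $y$ are exchanged. For example, the odd extension of the Euclidean time $\tau_1$ is $2\sin\frac{y-x}2$. The Fourier coefficients of the odd extension are

$$\hat w(j,k)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_x^{x+2\pi}w(x,y)\,e^{-i(jx+ky)}\,dy\,dx,\qquad j,k\in\mathbb Z+\tfrac12 .\tag{2.1}$$

They satisfy $\hat w(k,j)=-\hat w(j,k)$ and $\|w\|^2=\sum|\hat w|^2$. We call $w$ a *polynomial* if only finitely many of them are non-zero.

**Definition 2.1 (filters, norms and signature)**

$P_+$, $P_-$ and $\Pi=\Pi_\Lambda$ are the orthogonal projections of $F$ on the modes with $jk<0$, $jk>0$ and $|jk|\le\Lambda$ respectively. We set $\Pi^\perp=\mathrm{Id}-\Pi$ and

$$\|w\|_H^2=\sum|jk|\,|\hat w|^2,\qquad \|w\|_{H'}^2=\sum|jk|^{-1}|\hat w|^2,\tag{2.2}$$

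$$Q(v,w)=\langle P_+v,P_+w\rangle_H-\langle P_-v,P_-w\rangle_H,\qquad Q(w)=Q(w,w).\tag{2.3}$$

In seismic terms $P_+$ is a fan filter. It keeps the modes whose midpoint wavenumber $|j+k|$ is smaller than their half-offset wavenumber $|k-j|$.

If $v,w\in F$ are Lipschitz and vanish on the diagonal, their odd extensions are Lipschitz. Their $H$ norms are then finite, and Parseval's formula gives

$$Q(v,w)=-\iint_T v_x\,w_y\,dx\,dy.\tag{2.4}$$

This applies to polynomials and to the functions $\tau_s$.

We call *ray* of $s\in C$ a shortest path between two boundary points. Two pairs of boundary points *interlace* if the four points are distinct and each pair separates the other on the circle.

**Proposition 2.2 (shortest paths)**

Let $s\in C$. Then:

i) Shortest paths are smooth geodesics, which can meet $\partial\Omega$ only at their ends.

ii) Two rays with four distinct ends meet exactly once, transversally, if their ends interlace. Otherwise they are disjoint.

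iii) Shortest paths from an interior point to distinct boundary points have distinct initial directions, in the same cyclic order as their ends.

**Proof**

These facts are classical. Extend $s$ smoothly to the plane so that $rs$ increases with $r$ for $r\ge1$. Radial projection on $\Omega$ does not increase length, so a shortest path in $\Omega$ is a geodesic of the extension. By strict convexity, a geodesic tangent to $\partial\Omega$ leaves $\Omega$ on both sides. This proves i).

Two geodesics which are tangent at a point coincide. If two of the paths in ii) or iii) had two common points, exchanging the arcs between these points would give another shortest path. That path has no corner, so the two geodesics would coincide and would leave $\Omega$ at the same point. Hence two such paths have at most one common point. The Jordan curve theorem gives the remaining assertions. ■

The rays, parametrized proportionally to arc length and including the constant ones, form a compact set $\mathcal R_s$ for the $C^1$ topology. We denote by $e:\mathcal R_s\to T$ the map giving their ends.

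A finite signed measure on $T$ is called *diffuse* if its total variation gives no mass to the diagonal and has marginals without atoms. Every $w\in F$ defines a diffuse measure $w\,dx\,dy$. Mixed derivatives $w_{xy}$ are always taken off the diagonal.

**Proposition 2.3 (the measure of a medium)**

Let $s\in C$ and $\tau=\tau_s$. Then $\tau_x(x,\cdot)$ is non-decreasing on $]x,x+2\pi[$, and $|\tau_x|\le s(e^{ix})$. Moreover $\mu_s=\tau_{xy}$ is a positive diffuse measure, and

$$\int w\,d\mu_s=Q(\tau_s,w)\tag{2.5}$$

for every Lipschitz $w\in F$ which vanishes on the diagonal.

**Proof**

Let $x<x'<y<y'<x+2\pi$. A ray from $x$ to $y$ meets a ray from $x'$ to $y'$. Exchanging their second parts gives

$$\tau(x,y)+\tau(x',y')\ge\tau(x,y')+\tau(x',y).$$

Hence $\tau_x$, defined everywhere as an upper right derivative, is non-decreasing in $y$. The bound on $|\tau_x|$ follows from the triangle inequality.

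So $\mu_s$ is a positive measure whose first marginal is at most $2s(e^{ix})\,dx$. By symmetry the second marginal is the same. An integration by parts in $y$ and (2.4) give (2.5). ■

**Definition 2.4 (crossing form)**

For $\alpha,\beta\in T$, let $\chi(\alpha,\beta)$ be $1$ if these pairs interlace and $0$ otherwise. For diffuse measures $\rho,\rho'$ we set

$$X(\rho,\rho')=\frac14\iint\chi(\alpha,\beta)\,d\rho(\alpha)\,d\rho'(\beta),\qquad X(\rho)=X(\rho,\rho).\tag{2.6}$$

The form $X$ does not involve any medium.

**Proposition 2.5**

If $w$ is a polynomial or one of the functions $\tau_s$, and $\rho$ is diffuse, then

$$X(w_{xy},\rho)=\int w\,d\rho.\tag{2.7}$$

If $w\in P_+F$, then

$$X(w)=\|w\|_{H'}^2.\tag{2.8}$$

**Proof**

The pairs which interlace $(x,y)$ form the rectangle $]x,y[\,\times\,]y,x+2\pi[$ and its mirror image. The mass of the rectangle for $w_{xy}$ is

$$w(y,x+2\pi)-w(x,x+2\pi)-w(y,y)+w(x,y)=2w(x,y).$$

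The mirror image has the same mass, which proves (2.7).

A polynomial $w\in P_+F$ equals $v_{xy}$, where $\hat v=\hat w/|jk|$. So (2.8) follows from (2.7) for polynomials, and in general by density. ■

## 3 - CHORDS OF THE ATTAINABLE SET: THE AREA DEFECT

**Proposition 3.1**

For all $s_1,s_2\in C$,

$$Q(\tau_{s_1},\tau_{s_2})\le(s_1,s_2)_E,\tag{3.1}$$

with equality if $s_1=s_2$ is simple.

**Proof**

Let $y_p=2\pi p/n$, with $p$ taken modulo $n$. Let $f_p$ and $g_p$ be the distances to $e^{iy_p}$ in the media $s_1$ and $s_2$. These are Lipschitz functions on $\Omega$, so Stokes' formula gives

$$\sum_p\int_{\partial\Omega}(g_{p+1}-g_p)\,df_p=\int_\Omega\sum_p d(g_{p+1}-g_p)\wedge df_p .\tag{3.2}$$

For each $x$, the function $\partial_x\tau_{s_1}(x,\cdot)$ is bounded and has at most countably many discontinuities. By dominated convergence, the left side tends as $n\to\infty$ to

$$\iint_T\partial_x\tau_{s_1}\,\partial_y\tau_{s_2}=-Q(\tau_{s_1},\tau_{s_2}).$$

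At almost every point of $\Omega$ we have $|\nabla f_p|\le s_1$ and $\nabla g_p=s_2q_p$, where $-q_p$ is the initial unit direction of a shortest path to $e^{iy_p}$. By Proposition 2.2 iii), the $q_p$ are the successive vertices of a convex polygon inscribed in the unit circle. Hence $\sum|q_{p+1}-q_p|\le2\pi$. The right side of (3.2) is therefore at most $2\pi\int s_1s_2$ in absolute value, which proves (3.1).

If $s_1=s_2=s$ is simple, the direction $q$ depends continuously on the boundary point. The angles between consecutive $q_p$ then tend to zero, and $\sum q_{p+1}\wedge q_p\to-2\pi$ boundedly. The right side of (3.2) tends to $-\|s\|_E^2$. ■

**Definition 3.2 (area defect)**

The area defect of $s\in C$ is

$$A(s)=\|s\|_E^2-Q(\tau_s).\tag{3.3}$$

By Proposition 3.1, $A(s)\ge0$, and $A(s)=0$ if $s$ is simple. Up to the factor $2\pi$, it is the true area of the medium minus the area that Santaló's formula infers from the first arrivals.

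**Theorem 3.3**

For all $s_1,s_2\in C$,

$$\|s_1-s_2\|_E^2\le Q(\tau_{s_1}-\tau_{s_2})+A(s_1)+A(s_2).\tag{3.4}$$

**Proof**

The right side equals $\|s_1\|_E^2+\|s_2\|_E^2-2Q(\tau_{s_1},\tau_{s_2})$. Apply (3.1). ■

**Remark 3.4 (the angle $\pi/2$)**

For simple media, (3.4) is Mukhometov's inequality. With $w=\tau_{s_1}-\tau_{s_2}$, it reads

$$\|s_1-s_2\|_E^2+\|P_-w\|_H^2\le\|P_+w\|_H^2 .$$

So the filtered data $P_+\tau_s$ determine a simple medium. Moreover, the travel times of simple media form the graph of a 1-Lipschitz map $P_+\tau_s\mapsto P_-\tau_s$.

Along a differentiable path of this graph which lies above a segment, two tangent vectors have the form $(a,b)$ and $(a,b')$, with $\|b\|_H,\|b'\|_H\le\|a\|_H$. Their scalar product is non-negative. The deflection of the path, in the sense of [1], is thus at most $\pi/2$.

We do not know whether enough such paths exist, and they would not reach the media with caustics. We shall therefore estimate gradients directly.

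## 4 - THE CROSSING INEQUALITY

**Definition 4.1 (backprojection)**

Let $s\in C$, and let $\omega$ be a finite signed measure on $\mathcal R_s$. We say that $\omega$ has backprojection $b\in L^2(\Omega)$ if

$$\int_{\mathcal R_s}\Big(\int_\gamma h\,dl\Big)d\omega(\gamma)=(b,h)_E\qquad\forall h\in C^\infty(\Omega).\tag{4.1}$$

**Theorem 4.2 (crossing inequality)**

Let $s\in C$, and let $\omega$ be a finite signed measure on $\mathcal R_s$.

If $e_*|\omega|$ is diffuse and $\omega$ has backprojection $b\in L^2(\Omega)$, then

$$X(e_*\omega)\le\|b\|_E^2.\tag{4.2}$$

**Proof**

Let $\psi$ be a smooth even probability density on the plane, supported in the disc of radius $1/2$. Set $\psi_\epsilon=\epsilon^{-2}\psi(\cdot/\epsilon)$ and $\varphi_\epsilon=\psi_\epsilon*\psi_\epsilon$. Parametrize two rays $\gamma_1,\gamma_2$ by Euclidean arc length, and let $\vartheta_1,\vartheta_2$ be the angles of their tangents. Define

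$$N_\epsilon(\gamma_1,\gamma_2)=\iint\varphi_\epsilon\big(\gamma_1(t_1)-\gamma_2(t_2)\big)\,\big|\sin\big(\vartheta_1(t_1)-\vartheta_2(t_2)\big)\big|\,dt_1dt_2.\tag{4.3}$$

The last factor is the absolute Jacobian of the map $(t_1,t_2)\mapsto\gamma_1(t_1)-\gamma_2(t_2)$.

*Step 1: the limit of $N_\epsilon$.* Since $e_*|\omega|$ is diffuse, $|\omega|\otimes|\omega|$-almost every pair of rays has four distinct ends. For such a pair, Proposition 2.2 ii) shows that the above map has exactly one zero if the ends interlace, and none otherwise. That zero is interior and non-degenerate. A change of variables gives

$$N_\epsilon(\gamma_1,\gamma_2)=\chi\big(e(\gamma_1),e(\gamma_2)\big)\qquad\text{for }\epsilon\text{ small enough}.\tag{4.4}$$

*Step 2: $N_\epsilon$ is bounded, uniformly in $\gamma_1,\gamma_2$ and small $\epsilon$.* In this step $c$ denotes constants which depend only on $\psi$ and on $s$, extended as in Proposition 2.2.

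Rays have bounded length, and geodesics near $\Omega$ have bounded Euclidean curvature. Fix a small $\ell>0$ such that these geodesics turn by less than $1/10$ over a length $10\ell$. Cut each ray into a bounded number of pieces of length at most $\ell$. It suffices to bound, for $\epsilon\le\ell$, the contribution to (4.3) of two pieces at distance at most $\epsilon$ from each other.

Suppose first that their initial directions differ by more than $1/2$, modulo $\pi$. No chord of one piece is then parallel to a chord of the other. The difference map is injective, so the contribution is at most $\int\varphi_\epsilon=1$.

Otherwise, choose the first coordinate axis along the initial direction of the first piece. The two pieces, prolonged as geodesics, are graphs of functions $f,g$ over a common interval $I$ of length at most $4\ell$, with $|f'|,|g'|\le1$. Both functions solve the geodesic equation, whose right side is Lipschitz. So $u=f-g$ satisfies

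$$|u''|\le c\,(|u|+|u'|).\tag{4.5}$$

Take a point on each graph, with abscissae $a_1,a_2$, at distance at most $\epsilon$ from each other. Then $|a_1-a_2|\le\epsilon$ and $|u(a_1)|\le2\epsilon$. The sine in (4.3) is at most $|u'(a_1)|+c\epsilon$ in absolute value. Since $\varphi_\epsilon\le c\epsilon^{-2}$, the contribution is at most

$$\frac c\epsilon\int_{I\cap\{|u|\le2\epsilon\}}\big(|u'|+\epsilon\big)\,da.\tag{4.6}$$

If $|u'|\le|u|$ throughout $I$, this is bounded. If instead $|u'(a_0)|>|u(a_0)|$ at some point, then (4.5) and Gronwall's lemma give $|u'-u'(a_0)|\le c\ell\,|u'(a_0)|$ on $I$. For $\ell$ chosen small enough, $u$ is therefore monotone. The integral of $|u'|$ in (4.6) is then at most $4\epsilon$, and (4.6) is again bounded.

*Step 3: the sign.* We use the uniformly convergent series

$$|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{n\ge1}\frac{\cos2n\vartheta}{4n^2-1}.$$

For $\xi\in\mathbb R^2$ and $n\ge0$, put

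$$M_n(\xi)=\int_{\mathcal R_s}\int\psi_\epsilon\big(\xi-\gamma(t)\big)\,e^{2in\vartheta(t)}\,dt\,d\omega(\gamma).$$

Since $\varphi_\epsilon(\xi_1-\xi_2)=\int\psi_\epsilon(\xi-\xi_1)\psi_\epsilon(\xi-\xi_2)\,d\xi$, Fubini's theorem gives

$$\iint N_\epsilon\,d\omega\,d\omega=\frac2\pi\int M_0^2-\frac4\pi\sum_{n\ge1}\frac{1}{4n^2-1}\int|M_n|^2\ \le\ \frac2\pi\int M_0^2 .\tag{4.7}$$

By (4.1), $M_0=2\pi\,\psi_\epsilon*b$, where $b$ is extended by zero. So the right side of (4.7) is at most $8\pi\int b^2=4\|b\|_E^2$. By Steps 1 and 2 and dominated convergence, the left side tends to $4X(e_*\omega)$. ■

The constant in (4.2) is optimal. For $s=1$ and $e_*\omega=\mu_1$ one has $b=1$, and both sides equal $2\pi^2$.

The proof counts crossings between shortest paths only. This is why caustics, which are formed by geodesics that have ceased to be shortest, do not affect it.

## 5 - OBTAINING LOWER BOUNDS ON THE SLOPE

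**Definition 5.1 (slope, stationary point)**

The slope $\sigma_J(s)\in[0,+\infty]$ of a functional $J$ at $s\in C$ is the smallest $\sigma\ge0$ such that

$$\limsup_{t\downarrow0}\frac{J(s+th)-J(s)}t\ge-\sigma\|h\|_E\qquad\forall h\in C^\infty(\Omega).\tag{5.1}$$

The point $s$ is *stationary* if $\sigma_J(s)=0$. A stationary point is *parasitic* if it is not a global minimizer.

If $J$ has a gradient for the scalar product $(\cdot,\cdot)_E$, the slope is its norm. Every local minimizer is stationary, even if it is only a local minimizer along each line.

For $\alpha\in T$ and $h\in C^\infty(\Omega)$ we set

$$I_sh(\alpha)=\min\Big\{\int_\gamma h\,dl\ :\ \gamma\in\mathcal R_s,\ e(\gamma)=\alpha\Big\}.\tag{5.2}$$

This function of $\alpha$ is bounded, symmetric, lower semicontinuous, and zero on the diagonal. It is not linear in $h$ at pairs joined by several rays.

**Lemma 5.2 (directional derivatives)**

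Let $s\in C$ and $h\in C^\infty(\Omega)$. As $t\downarrow0$:

i) the quotients $D_t=(\tau_{s+th}-\tau_s)/t$ are uniformly bounded and converge pointwise to $I_sh$;

ii) $\displaystyle\limsup\frac{A(s+th)-A(s)}{2t}\le(s,h)_E-\int I_sh\,d\mu_s$.

**Proof**

For small $t$ we have $s+th\in C$. Let $\gamma_t$ be a ray of $s+th$ with ends $\alpha$. Testing each medium with the rays of the other gives

$$\int_{\gamma_t}h\,dl\le D_t(\alpha)\le I_sh(\alpha).$$

As $t\to0$, rays of $s+th$ converge in $C^1$, along subsequences, to rays of $s$. Hence

$$\liminf_{t\downarrow0,\ \alpha'\to\alpha}D_t(\alpha')\ge I_sh(\alpha),\tag{5.3}$$

and i) follows.

By (2.5),

$$\frac{Q(\tau_{s+th})-Q(\tau_s)}t=\int D_t\,d\mu_{s+th}+\int D_t\,d\mu_s .$$

The last integral tends to $\int I_sh\,d\mu_s$ by i).

The measures $\mu_{s+th}$ are positive and have bounded mass. Consider any sequence $t\downarrow0$ along which they converge weakly to some $\tilde\mu$. Since $\tau_{s+th}\to\tau_s$ uniformly, $\tilde\mu=\mu_s$ off the diagonal.

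If $g$ is continuous and $g<I_sh$ on $T$, then (5.3) and compactness give $g\le D_t$ for small $t$. Taking the supremum over such $g$, we find along this sequence

$$\liminf\int D_t\,d\mu_{s+th}\ge\int I_sh\,d\tilde\mu=\int I_sh\,d\mu_s .$$

Together with (3.3), this proves ii). ■

The next theorem is the common source of our two applications.

**Theorem 5.3**

Let $s\in C$, let $\kappa,\sigma\ge0$ be finite, and let $\rho$ be a diffuse measure.

If:

$$\kappa\,(s,h)_E-\int I_sh\,d\rho\ \ge\ -\sigma\|h\|_E\qquad\forall h\in C^\infty(\Omega),\tag{5.4}$$

then:

$$X(\rho-\kappa\mu_s)+\kappa^2A(s)\le\sigma^2.\tag{5.5}$$

**Proof**

Let $\rho=\rho_1-\rho_2$ be the Jordan decomposition. Let $\mathcal W$ be the set of measures $\omega=\omega_1-\omega_2$ on $\mathcal R_s$ with $\omega_i\ge0$ and $e_*\omega_i=\rho_i$. This set is convex and weakly compact. The function

$$L(\omega,h)=\kappa(s,h)_E-\int\Big(\int_\gamma h\,dl\Big)d\omega+\sigma\|h\|_E$$

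is continuous and affine in $\omega$, and convex in $h$.

For a given $h$, choose in a Borel way, for each $\alpha$, a ray which attains the minimum in (5.2). The image of $\rho$ under this choice is an element $\omega$ of $\mathcal W$, and $L(\omega,h)\ge0$ by (5.4). Thus $\inf_h\max_\omega L\ge0$.

The minimax theorem [14] allows us to exchange $\inf_h$ and $\max_\omega$. It gives one $\omega\in\mathcal W$ such that $L(\omega,h)\ge0$ for all $h$. Using both $h$ and $-h$, and the Riesz theorem, we see that $\omega$ has a backprojection $b\in L^2(\Omega)$ with

$$\|b-\kappa s\|_E\le\sigma.\tag{5.6}$$

Since $e_*|\omega|\le|\rho|$, Theorem 4.2 applies and gives

$$X(\rho)\le\|b\|_E^2 .$$

The integral of $s$ along a ray is the travel time between its ends. So (2.7), and (4.1) with $h=s$, give

$$X(\mu_s,\rho)=\int\tau_s\,d\rho=(b,s)_E .$$

Finally, by (2.7), (2.5) and (3.3),

$$X(\mu_s)=Q(\tau_s)=\|s\|_E^2-A(s).$$

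Expanding $X(\rho-\kappa\mu_s)$ with these three relations, we obtain

$$X(\rho-\kappa\mu_s)\le\|b-\kappa s\|_E^2-\kappa^2A(s).$$

With (5.6), this is (5.5). ■

## 6 - APPLICATION TO REGULARIZED LEAST SQUARES

Let $z\in F$ and $\Lambda>0$ be given. We consider the functional $J$ of (1.4) and the number

$$m=\|\Pi P_+z\|_H^2,\tag{6.1}$$

which is computed from the data alone.

**Theorem 6.1 (global gradient inequality)**

i) For every $s\in C$,

$$J(s)-m\le\tfrac12\,\sigma_J(s)^2.\tag{6.2}$$

ii) Let $s^*\in C$ be simple, and let $\delta=\|\Pi P_+(z-\tau_{s^*})\|_H$. There is a number $\varepsilon_\Lambda$, depending only on $s^*$ and $\Lambda$, such that

$$\big|\inf_CJ-m\big|\le\delta^2+\varepsilon_\Lambda^2\tag{6.3}$$

and, for every $s\in C$,

$$\|s-s^*\|_E\le\sqrt{2\max\{J(s)-m,0\}}+\sqrt2\,\delta+\varepsilon_\Lambda\le\sigma_J(s)+\sqrt2\,\delta+\varepsilon_\Lambda.\tag{6.4}$$

As $\Lambda\to\infty$, $\varepsilon_\Lambda=O(\Lambda^{-n})$ for every $n$.

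In particular, under the hypothesis of ii), every stationary point of $J$ in $C$ lies within $\sqrt2\,\delta+\varepsilon_\Lambda$ of $s^*$.

**Proof**

Write $\tau=\tau_s$ and $a=\|\Pi P_+(\tau-z)\|_H$. Apply the identity $\|v-2w\|^2=2\|v-w\|^2+2\|w\|^2-\|v\|^2$ in $H$, with $v=\Pi P_+\tau$ and $w=\Pi P_+z$. This gives

$$2\big(J(s)-m\big)=2a^2+\|s\|_E^2-Q(\Pi\tau)=2a^2+A(s)+Q(\Pi^\perp\tau).\tag{6.5}$$

*Proof of i).* We may suppose that $\sigma_J(s)$ is finite. Define the polynomial

$$\nu=\Pi\,(2P_+z-P_+\tau+P_-\tau).$$

The mixed derivative multiplies Fourier coefficients by $|jk|$ on $P_+F$ and by $-|jk|$ on $P_-F$. So Lemma 5.2 i) gives

$$\lim_{t\downarrow0}\frac{J(s+th)-J(s)}t=(s,h)_E-\iint_T I_sh\;\nu_{xy}\,dx\,dy.\tag{6.6}$$

Theorem 5.3 therefore applies with $\kappa=1$, $\rho=\nu_{xy}$ and $\sigma=\sigma_J(s)$. By (2.7) and (2.5), $X(\rho-\mu_s)=Q(\nu-\tau)$. Since

$$\nu-\tau=2\,\Pi P_+(z-\tau)-\Pi^\perp\tau,$$

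inequality (5.5) reads

$$4a^2+Q(\Pi^\perp\tau)+A(s)\le\sigma_J(s)^2 .$$

Comparison with (6.5) proves (6.2).

*Proof of ii).* Let $\tau^*=\tau_{s^*}$ and $u=\Pi^\perp\tau^*$.

The squared distance of a simple medium is smooth on $\Omega\times\Omega$ (see [15]). Near the diagonal, the odd extension of $\tau^*$ thus has the form $(y-x)\,g(x,y)$, with $g$ smooth and positive. This extension is therefore smooth on $\mathbb R^2$. It follows that the odd extension of $u$ tends to zero in $C^3$ faster than any power of $\Lambda$.

By antisymmetry, $u_{xy}$ vanishes on the diagonal. Hence the number

$$\theta=\|1\|_E\ \sup_{x\ne y}\frac{4\,|u_{xy}|}{\tau_1}$$

is finite, and is $O(\Lambda^{-n})$ for every $n$. Since $\mu_1=\frac14\tau_1\,dx\,dy$, Proposition 3.1 gives, for every $s\in C$,

$$|Q(\tau_s,u)|=\Big|\iint\tau_s\,u_{xy}\Big|\le\frac{\theta}{\|1\|_E}\,Q(\tau_s,\tau_1)\le\theta\,\|s\|_E.\tag{6.7}$$

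Put $d=\|s-s^*\|_E$. We apply Theorem 3.3, with $A(s^*)=0$, and split $Q$ according to $\Pi$ and $\Pi^\perp$:

$$d^2\le Q\big(\Pi(\tau-\tau^*)\big)+Q(\Pi^\perp\tau)-2Q(\tau,u)+Q(\tau^*,u)+A(s).$$

The first term is at most $(a+\delta)^2\le2a^2+2\delta^2$. Using (6.5), (6.7) and $\|s\|_E\le d+\|s^*\|_E$, we obtain

$$d^2-2\theta d\le2\big(J(s)-m\big)+2\delta^2+3\theta\|s^*\|_E.\tag{6.8}$$

Set $\varepsilon_\Lambda=2\theta+(3\theta\|s^*\|_E)^{1/2}$. Solving (6.8) for $d$ gives the first inequality of (6.4). The second follows from (6.2).

Since $d^2-2\theta d\ge-\theta^2$, inequality (6.8) also gives $J(s)-m\ge-\delta^2-\varepsilon_\Lambda^2$. On the other hand, by (6.5) and (6.7),

$$J(s^*)-m=\delta^2+\tfrac12Q(\tau^*,u)\le\delta^2+\varepsilon_\Lambda^2 .$$

This proves (6.3). ■

**Remark 6.2 (the factor 2)**

The regularization weight in (1.4) is not small. The filter $2P_+$ compensates for the bias it causes. For instance, take $z=\tau_1$ and $\Lambda\ge1/4$. On constant media $s=c$ we have $J=\pi^2\big((c-2)^2+c^2\big)$, which is minimal at $c=1$.

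**Remark 6.3 (the slope is small at the true medium)**

Let $z=\tau_{s^*}$ with $s^*$ simple. By Santaló's formula, the derivative (6.6) at $s^*$ equals $\iint I_{s^*}h\;u_{xy}$. The ray transform of a simple medium is bounded on $L^2$ [15]. Hence $\sigma_J(s^*)=O(\Lambda^{-n})$ for every $n$.

## 7 - APPLICATION TO THE FILTERED $L^2$ MISFIT

We now remove the truncation and use the ordinary $L^2$ norm. For $z\in F$ and $\kappa\ge0$, let

$$K(s)=\tfrac12\|P_+(\tau_s-z)\|^2+\tfrac\kappa2\,A(s).\tag{7.1}$$

For $\kappa=0$ this is a pure least-squares misfit. The penalty is non-negative and vanishes on simple media. We denote by $S(s)$ the $L^2$ norm of $s$ on $\partial\Omega$.

**Theorem 7.1 (no parasitic stationary point)**

i) For every $s\in C$,

$$\|P_+(\tau_s-z)\|_{H'}^2+\kappa^2A(s)\le\sigma_K(s)^2.\tag{7.2}$$

Hence every stationary point of $K$ in $C$ satisfies $K(s)=0$ and is a global minimizer.

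ii) If $\kappa>0$, there is at most one stationary point. Stationary points $s_1,s_2$ for data $z_1,z_2$ satisfy

$$\|s_1-s_2\|_E\le\|P_+(z_1-z_2)\|_H.\tag{7.3}$$

iii) If $\kappa>0$ and $z=\tau_{s^*}$ with $s^*$ simple, then $s^*$ is the only stationary point in $C$.

iv) Let $\kappa>0$, let $s^*$ be simple, and let $z\in F$ and $s\in C$ be arbitrary. Then

$$\|s-s^*\|_E^2\le12\,\big(S(s)+S(s^*)\big)^{8/5}\,\eta^{2/5}+\kappa^{-2}\sigma_K(s)^2,\tag{7.4}$$

where $\eta=\sigma_K(s)+\|P_+(z-\tau_{s^*})\|_{H'}$.

For the last assertion we need a bound on the high frequencies of $\tau_s$ which does not depend on the interior of the medium.

**Lemma 7.2**

For all $s\in C$ and $\Lambda>0$,

$$\|\Pi^\perp\tau_s\|_H^2\le11\,S(s)^2\Lambda^{-1/2}.\tag{7.5}$$

**Proof**

Fix $x$. By Proposition 2.3, the function $g=\partial_x\tau_s(x,\cdot)$ is non-decreasing on $]x,x+2\pi[$. Its end values $g_0\le g_1$ have modulus at most $s(e^{ix})$. Since $e^{-2\pi ik}=-1$, an integration by parts gives

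$$|k|\,\Big|\int_x^{x+2\pi}g\,e^{-iky}dy\Big|\le|g_0+g_1|+(g_1-g_0)\le2s(e^{ix}).$$

Parseval's formula in $x$ then yields, for each $k$,

$$\sum_j(jk)^2\,|\hat\tau_s(j,k)|^2\le\tfrac2\pi S(s)^2 .$$

By antisymmetry, $\|\Pi^\perp\tau_s\|_H^2$ is at most twice the sum over the modes with $|jk|>\Lambda$ and $|j|\ge|k|$. These modes satisfy $|jk|\ge\max\{\Lambda,k^2\}$. Hence

$$\|\Pi^\perp\tau_s\|_H^2\le\frac4\pi S(s)^2\sum_k\frac1{\max\{\Lambda,k^2\}}.$$

The term $k=1/2$ is at most $2\Lambda^{-1/2}$. The sum over $k\ge3/2$ is at most $\int_0^\infty dk/\max\{\Lambda,k^2\}=2\Lambda^{-1/2}$. The whole sum is thus at most $8\Lambda^{-1/2}$, and $32/\pi<11$. ■

**Proof of Theorem 7.1**

Let $w=P_+(\tau_s-z)$. By Lemma 5.2,

$$\limsup_{t\downarrow0}\frac{K(s+th)-K(s)}t\le\kappa(s,h)_E-\int I_sh\,d\rho,\qquad\rho=\kappa\mu_s-w\,dx\,dy .$$

Theorem 5.3 gives $X(w)+\kappa^2A(s)\le\sigma_K(s)^2$. By (2.8), this is (7.2). Both terms on its left side are non-negative, which proves i).

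If $\kappa>0$, stationary points satisfy $P_+\tau_{s_i}=P_+z_i$ and $A(s_i)=0$. So (7.3) follows from Theorem 3.3, and uniqueness is the case $z_1=z_2$.

In iii) we have $K(s^*)=0$, so $s^*$ is stationary, and ii) applies.

For iv), let $v=P_+(\tau_s-\tau_{s^*})$ and $\bar S=S(s)+S(s^*)$. By (7.2), $\|v\|_{H'}\le\eta$. Lemma 7.2 then gives, for every $\Lambda>0$,

$$\|v\|_H^2\le\Lambda^2\eta^2+11\,\bar S^2\Lambda^{-1/2}.$$

Take $\Lambda=(\bar S/\eta)^{4/5}$, or let $\Lambda\to\infty$ if $\eta=0$. We obtain $\|v\|_H^2\le12\,\bar S^{8/5}\eta^{2/5}$. Theorem 3.3 gives $\|s-s^*\|_E^2\le\|v\|_H^2+A(s)$, and (7.2) bounds $A(s)$. ■

**Remark 7.3 (the condition at the boundary is needed)**

Theorem 7.1 i) fails if $C$ is replaced by the set of all smooth positive media. Take $\kappa=0$ and $z=\tau_1$. Let $s$ be radial, with $\partial_r(rs)<0$ for $\frac12\le r\le1$ and $\int_{1/2}^1s\,dr>\pi s(1)$.

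In this medium, and in all $C^1$-close ones, the shortest paths between boundary points are boundary arcs. So $\tau_s$ is a multiple of the arc distance. Like $\tau_1$, it depends only on $y-x$, and therefore belongs to $P_+F$.

Replace $s$ by the positive multiple of itself which minimizes $K$. By rotation invariance, the derivative of $K$ at $s$ in the direction $h$ is a fixed multiple of $\int_{\partial\Omega}h$. It vanishes for $h=s$, hence for all $h$. So $s$ is stationary, although $K(s)>0=K(1)$. In this example different rays merge along the boundary, and Proposition 2.2 ii) no longer holds.
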